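\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\mathbb{H}}

\title{\bf The Price of Gaussian Inside Information\\ in Scalar Linear-Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We study the limits of Gaussian inside information in the scalar \textit{linear-quadratic} (LQ) problem of Ye and Shi, whose coefficients are deterministic and continuous. At time zero the insider learns $k$ Wiener integrals, with deterministic kernels of her choice. When the control does not enter the diffusion, one nonlinear functional of the noise is as useful as the entire future path, whereas the best $k$ Wiener integrals leave an excess cost of $(\kappa+o(1))k^{-3}$. We identify $\kappa$ as the value of a convex variational problem and show that it is positive under an explicit nondegeneracy condition. The signals that achieve this constant reuse each of their components many times. For each fixed $k$ we also construct a problem in which no $k$ Wiener integrals save more than an arbitrarily small fraction of the cost, although one bit of inside information saves almost all of it. A problem with controlled diffusion is reduced to one with uncontrolled diffusion on a shorter horizon.

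\vspace{2mm}
\noindent{\bf Keywords:}\quad Inside information, linear-quadratic control, Gaussian enlargement of filtration, lower bound, Wiener chaos

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 49N10, 60H07, 60G15

\section{Introduction}

An insider is a decision maker who knows part of the future of the noise that drives her system. In the model of Pikovsky and Karatzas \cite{PK}, this knowledge is a random variable $Y$ revealed at time zero. Biagini and \O ksendal \cite{BO} formulate such problems with forward integrals, and Draouil and \O ksendal \cite{DO} convert them into adapted problems through the Donsker delta function of $Y$. Ye and Shi \cite{YS} apply this method to the scalar \textit{linear-quadratic} (LQ) problem with multiplicative noise. They take $Y$ to be a Wiener integral, derive a feedback law, and observe numerically that it outperforms the uninformed one. This leaves open how far the gain can be pushed by choosing the Wiener integral well, or by allowing several of them.

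At the other extreme is the clairvoyant controller, who knows the whole path. Davis and Burstein \cite{DB} and Diehl et al.\ \cite{DFG} solve her problem path by path when the diffusion is uncontrolled. The latter authors also observe that it typically degenerates when the diffusion is controlled. The clairvoyant cost is a lower bound for every insider, but it does not distinguish one kind of signal from another.

Finitely many functionals of a Brownian path have long been studied in numerical analysis. Hofmann et al.\ \cite{HMR} compare general linear functionals with point values for scalar stochastic differential equations. Dickinson \cite{Di} proves a lower bound for the second iterated integral under general linear information, and Foster and Habermann \cite{FH} compute error constants for particular expansions. The time integral of a squared Brownian increment, which also governs our problem, is a key term in the splitting methods of strong order $3/2$ of Foster et al.\ \cite{FRS}. Describing an optimal design by a density goes back to Sacks and Ylvisaker \cite{SY}. Unlike these approximation methods, an insider also observes the past exactly, and this changes which designs are feasible.

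This paper finds the asymptotically exact price of the Gaussian assumption in the LQ problem of \cite{YS}. Throughout, ``Gaussian'' means a vector of Wiener integrals, and not merely a variable with a normal law. Let $V_k$ be the infimum of the cost over Gaussian signals of dimension $k$. Suppose that the diffusion is uncontrolled, and let $V_*$ be the clairvoyant cost. We first observe that one nonlinear scalar signal attains $V_*$. Our main result, Theorem \ref{main}, is that
\[
V_k=V_*+\frac{\kappa+o(1)}{k^3},\qquad
\kappa=\frac1{12\pi^4}\inf_{\nu}\int_0^T\!\!\int_t^T\frac{m(t,s)}{\nu(t,s)^3}\,ds\,dt .
\]
The weight $m$ is given explicitly by the clairvoyant solution. The density $\nu>0$ must be nondecreasing in $t$ and satisfy $\int_t^T\nu(t,s)ds\le1$. Under the nondegeneracy condition (ND) below, $\kappa>0$, so that $V_k>V_*$ for every $k$, including the case $k=1$ of \cite{YS}. The constraints on $\nu$ express that a component of the signal can be used again once the noise it describes has been observed. We achieve this by a device akin to Cover's superposition coding \cite{Co}. Finally, Theorem \ref{worthless} shows that for fixed $k$ and suitable coefficients, Gaussian signals lose almost the entire value of inside information. We know of no earlier bound of either kind.

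Section 2 collects standard facts and states the problem. Section 3 treats the clairvoyant cost, and Section 4 proves the main theorem. Section 5 contains two examples and Section 6 some concluding remarks. Controlled diffusions are handled in the Appendix.

\section{Preliminaries and problem statement}

Fix $0<T<T_0$. Let $W$ be a real Brownian motion on $[0,T_0]$ with augmented filtration $\mathbb F=\{\F_t\}$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $H=L^2(0,T_0)$, and $W(f)=\int_0^{T_0}f\,dW$. For a closed subspace $K\subset H$, let $\Pi_K$ be the orthogonal projection onto $K$, and let $\sigma(K)$ be the completed $\sigma$-field generated by $\{W(f):f\in K\}$.

\subsection{Preliminaries}

The Malliavin derivative is denoted by $\nabla$, and $\mathbb D=\bigcap_{p<\infty}\mathbb D^{1,p}$. For a symmetric Hilbert--Schmidt operator $\Lambda$ on $H$, $I_2(\Lambda)$ is the double Wiener integral of its kernel. Thus $I_2(f\otimes f)=W(f)^2-|f|_H^2$.

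\begin{mylem}\label{facts}
Let $K\subset H$ be a closed subspace and $\Pi=\Pi_K$.

(i) If $F\in\mathbb D$, then $\E[F|\sigma(K)]$ belongs to $\mathbb D$ and its derivative takes values in $K$. For $2\le p<\infty$,
\[
\big\|F-\E[F|\sigma(K)]\big\|_p\le c_p\big\|\,|(I-\Pi)\nabla F|_H\big\|_p ,
\]
where $c_p$ depends only on $p$.

(ii) $\E[I_2(\Lambda)^2]=2\|\Lambda\|_{HS}^2$ and $\E[I_2(\Lambda)|\sigma(K)]=I_2(\Pi\Lambda\Pi)$.
\end{mylem}

The inequality is the Maurey--Pisier inequality \cite[Theorem 2.2]{Pi}, applied in the coordinates orthogonal to $K$. The other assertions are standard; see \cite[Chapter 1]{Nu}. We also use the following elementary fact. If $c_1\ge c_2\ge\dots\ge0$ is summable, $p_j\in[0,1]$, and $\sum_jp_j\le n$ for an integer $n$, then
\begin{equation}\label{bathtub}
\sum_{j\ge1}c_j(1-p_j)\ge\sum_{j>n}c_j .
\end{equation}

\subsection{Problem statement}

As in \cite[Section 4]{YS}, the state and the cost are
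\begin{gather}
d^-X=(AX+Bu)\,dt+(CX+Du)\,d^-W,\qquad X(0)=x_0,\label{state}\\
J(u)=\frac12\E\Big[\int_0^T(QX^2+Ru^2)\,dt+GX(T)^2\Big].\label{cost}
\end{gather}
We have reversed the sign of the functional in \cite{YS}, so $J$ is to be minimized. Our standing assumption is their (H2).

\medskip
\textbf{(H)} $A,B,C,D,Q,R$ are deterministic continuous functions on $[0,T]$, with $Q\ge0$ and $R>0$, and $G\ge0$ is a constant.
\medskip

By a filtration we mean a filtration $\bH=\{\cH_t\}_{t\le T}$ with $\F_t\subset\cH_t\subset\F_{T_0}$. A control is $\bH$-admissible if it is $\bH$-progressive and $\sup_t\|u(t)\|_p<\infty$ for all $p<\infty$. Since $L^2(\F_{T_0})$ is separable, $\cH_{t-}=\cH_t=\cH_{t+}$ for all but countably many $t$. Right-continuity therefore plays no role, and conditional expectations are taken in progressive versions. For a random vector $Y$ we put $\cH^Y_t=\F_t\vee\sigma(Y)$.

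\begin{mydef}
A Gaussian signal of dimension $k$ is a vector $Y=\int_0^{T_0}\varphi\,dW$, where $\varphi\in L^2(0,T_0;\mathbb R^k)$ is deterministic and $\Sigma(t):=\int_t^{T_0}\varphi\varphi^{\top}ds$ is invertible at $t=T$.
\end{mydef}

The last condition makes the conditional density of $Y$ given $\F_t$ bounded on $[0,T]$, as is required in \cite{YS}. For such a signal it is classical \cite{CJ} that $\widetilde W=W-\int_0^\cdot\rho\,dt$ is an $\bH^Y$-Brownian motion on $[0,T]$, where
\begin{equation}\label{drift}
\rho(t)=\varphi(t)^\top\Sigma(t)^{-1}\int_t^{T_0}\varphi\,dW .
\end{equation}
We then read \eqref{state} as an It\^o equation in $\bH^Y$, which has a unique adapted solution. If $D\equiv0$, this solution is
\begin{equation}\label{voc}
X(t)=Z(t)\Big(x_0+\int_0^t\frac{Bu}{Z}\,ds\Big),\qquad
Z(t)=\exp\Big\{\int_0^t\big(A-\tfrac12C^2\big)ds+\int_0^tC\,dW\Big\}.
\end{equation}
When $D\equiv0$ we use \eqref{voc} to define the state for every filtration. It is the process $x(t,Y)$ obtained by substitution in \cite{YS}.

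Let $V(\bH)$ be the infimum of $J$ over $\bH$-admissible controls. Put $V(Y)=V(\bH^Y)$ and $V_0=V(\mathbb F)$.

\medskip
\noindent\textbf{Problem (G$_k$)}\quad{\it Determine $V_k:=\inf\{V(Y): Y\text{ is a Gaussian signal of dimension }k\}$.}
\medskip

Adding a component to a signal cannot increase the cost, so $V_0\ge V_1\ge V_2\ge\cdots$. In Sections 3--5 we assume that $D\equiv0$. The Appendix reduces Problem (G$_k$) to this case.

\section{The clairvoyant cost}

We begin with the pathwise solution, in the spirit of \cite{DB,DFG}. Put $\beta=B^2/R$. For each path of $Z$, let $S$ solve
\begin{equation}\label{riccati}
\dot S=\beta Z^{-2}S^2-QZ^2,\qquad S(T)=GZ(T)^2 .
\end{equation}
By comparison, $S$ exists on $[0,T]$ and $0\le S(t)\le GZ(T)^2+\int_t^TQZ^2ds$. Define
\[
P=\frac S{Z^2},\qquad \Phi(t)=e^{-\int_0^t\beta P\,ds},\qquad X^*=x_0Z\Phi,\qquad u^*=-\frac BRPX^*,\qquad V_*=\frac{x_0^2}2\,\E[P(0)].
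\]
The suprema of $Z$, $1/Z$, $S$ and $P$ have moments of all orders, and $\Phi$ is nonincreasing.

Let $u$ be admissible for some filtration. By \eqref{voc} and \eqref{riccati}, the process $PX^2=S\,(X/Z)^2$ is absolutely continuous, with derivative $(\beta P^2-Q)X^2+2BPXu$. Integrating it gives
\begin{equation}\label{square}
J(u)=V_*+\frac12\E\int_0^TR\Big(u+\frac BRPX\Big)^2dt .
\end{equation}
Hence $V(\bH)\ge V_*$ for every $\bH$. To compare different filtrations we use the following lemma.

\begin{mylem}\label{stable}
Let $\cH_t=\F_t\vee\sigma(\xi_j:a_j\le t)$, for finitely many random variables $\xi_j$ and deterministic times $a_j$. Let $\bH^\varepsilon$ be filtrations such that each $\xi_j$ is the limit in probability, as $\varepsilon\to0$, of $\cH^\varepsilon_{a_j}$-measurable variables. Then $\limsup_{\varepsilon\to0}V(\bH^\varepsilon)\le V(\bH)$.
\end{mylem}

\begin{proof}
Let $\zeta$ be the product of a bounded $\F_t$-measurable variable and a bounded continuous function of $(\xi_j)_{a_j\le t}$. It is an $L^4$-limit of $\cH_t^\varepsilon$-measurable variables, so $\E[\zeta|\cH^\varepsilon_t]\to\zeta$ in $L^4$. By density, this holds for every $\zeta\in L^4(\cH_t)$.

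If $u$ is $\bH$-admissible, then $u^\varepsilon(t)=\E[u(t)|\cH_t^\varepsilon]$ is $\bH^\varepsilon$-admissible, and $u^\varepsilon\to u$ in $L^4([0,T]\times\Omega)$. By \eqref{voc} and H\"older's inequality, $J$ is continuous on this space.
\end{proof}

\begin{mypro}\label{scalar}
Let \textbf{(H)} hold with $D\equiv0$. The scalar signal $Y_*=P(0)$ satisfies $V(Y_*)=V_*$. For $\varepsilon>0$, the signal $Y_\varepsilon=P(0)+\varepsilon(W(T_0)-W(T))$ has a smooth, positive and bounded conditional density given $\F_t$ for $t\le T$, and $V(Y_\varepsilon)\to V_*$ as $\varepsilon\to0$.
\end{mypro}

\begin{proof}
Solving \eqref{riccati} forward from $S(0)=Y_*$ shows that $S$ is adapted to $\bH^{Y_*}$. So $u^*$ is admissible, its state is $X^*$, and $J(u^*)=V_*$ by \eqref{square}. The conditional density of $Y_\varepsilon$ is $\E[g_\varepsilon(y-P(0))|\F_t]$, where $g_\varepsilon$ is a normal density. The last assertion follows from Lemma \ref{stable}.
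\end{proof}

\section{The sharp bound under Gaussian inside information}

For $0\le t\le s\le T$, define
\begin{gather}
\ell(t,s)=\frac{Z(s)^2\Phi(s)^2}{Z(t)^2\Phi(t)^2},\qquad
\gamma(t,s)=4C(s)^2\ell(t,s)\big(Q(s)-\beta(s)P(s)^2\big),\nonumber\\
m(t,s)=\beta(t)\,\E\big[X^*(t)^2\gamma(t,s)^2\big].\label{weight}
\end{gather}
Since $\ell(t,s)\le Z(s)^2/Z(t)^2$, the maps $\gamma$ and $X^*$ are continuous with values in every $L^p$, $p<\infty$. Hence $m$ is continuous.

Let $\triangle=\{(t,s):0\le t\le s<T\}$. Let $\mathcal N$ be the set of Borel functions $\nu:\triangle\to(0,\infty)$ such that
\[
t\mapsto\nu(t,s)\text{ is nondecreasing for each }s,\qquad \int_t^T\nu(t,s)\,ds\le1\text{ for each }t .
\]
Put
\begin{equation}\label{kappa}
\kappa=\frac1{12\pi^4}\inf_{\nu\in\mathcal N}\iint_\triangle\frac{m(t,s)}{\nu(t,s)^3}\,ds\,dt .
\end{equation}
H\"older's inequality in $s$ and the choice $\nu=1/(T-t)$ give, respectively, the two bounds
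\begin{equation}\label{sandwich}
\int_0^T\Big(\int_t^Tm(t,s)^{1/4}ds\Big)^4dt\ \le\ 12\pi^4\kappa\ \le\ \iint_\triangle(T-t)^3m(t,s)\,ds\,dt .
\end{equation}

The next condition ensures that $\kappa>0$. For constant coefficients it reads $x_0BC(Q+G)\ne0$.

\medskip
\textbf{(ND)} $x_0\neq0$, and some $s_0\in[0,T)$ satisfies $B(s_0)C(s_0)\ne0$ and $G+\int_{s_0}^TQ\,ds>0$.

\begin{mythm}\label{main}
Let \textbf{(H)} hold with $D\equiv0$. Then
\[
\lim_{k\to\infty}k^3\,(V_k-V_*)=\kappa .
\]
If \textbf{(ND)} also holds, then $\kappa>0$, and there is $c>0$, depending on the data, such that $J(u)\ge V_*+ck^{-3}$ for every $k\ge1$, every Gaussian signal $Y$ of dimension $k$ and every $\bH^Y$-admissible control $u$.
\end{mythm}

We first reduce the excess cost to the error of predicting a Gaussian quadratic form. We then bound this error from below and from above.

\subsection{Reduction to a quadratic form}

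By the smooth dependence of \eqref{riccati} on its coefficients, $P(t)$ and $\gamma(t,s)$ are $C^1$ functions of the path $M=\int_0^\cdot C\,dW\in C[0,T]$. The derivative $\delta S$ of $S$ in a direction $\eta$ solves
\[
\tfrac d{dt}\delta S=2\beta P\,\delta S-2\eta Z^2(Q+\beta P^2),\qquad \delta S(T)=2GZ(T)^2\eta(T),
\]
an equation with integrating factor $\Phi^2$. Since $\Phi$ is nonincreasing, $P(t)$, $\gamma(t,s)$ and their derivatives are bounded by $ce^{c\sup|M|}$. So these variables belong to $\mathbb D$, and
\begin{equation}\label{gradP}
\nabla_sP(t)=2C(s)\Big[G\ell(t,T)+\int_s^T\ell(t,r)\big(Q(r)+\beta(r)P(r)^2\big)dr\Big],\qquad t<s<T .
\end{equation}
Moreover $\nabla_sP(t)=0$ for $s>T$.

Let $h=T/N$, $t_i=ih$ and $I_i=[t_i,t_{i+1})$. Cell indices always range over $0\le i<N$. Let $\mathcal E\subset H$ be spanned by the functions $f\mathbf 1_{I_i}$, where $f(s)$ is one of
\begin{equation}\label{six}
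1,\quad s,\quad s^2,\quad C(s),\quad C(s)\int_0^sQ\,dr,\quad C(s)\int_0^s\beta\,dr .
\end{equation}
Thus $\dim\mathcal E\le6N$. Put
\[
K_t=L^2(0,t)+\mathcal E,\qquad \mathcal G_t=\sigma(K_t),\qquad \mathcal B_N=\sigma\big(W(t_1),\dots,W(t_N)\big)\subset\mathcal G_0 .
\]
For $j\ge1$, set
\[
e_{ij}(s)=\sqrt{2/h}\,\cos\big(\pi j(s-t_i)/h\big)\mathbf 1_{I_i}(s),\qquad \xi_{ij}=W(e_{ij}),\qquad \mu_j=\frac{h^2}{\pi^2j^2}.
\]
The $\xi_{ij}$ are independent standard normal variables, independent of $\mathcal B_N$. Let $b_i$ be the bridge on $I_i$, that is, $W$ minus its linear interpolant. Its Karhunen--Lo\`eve expansion gives
\[
q_i:=\frac12\int_{I_i}b_i(r)^2dr=\frac12\sum_{j\ge1}\mu_j\xi_{ij}^2 .
\]

Below, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$. They are uniform in all time variables, cell indices and filtrations. For random variables they are meant in every $L^p$, $p<\infty$.

Write $\bar\zeta=\E[\zeta|\mathcal B_N]$. These contractions converge strongly to the identity on $L^p(\F_T)$, as one checks on continuous cylinder functions. They therefore converge uniformly on compact sets, and so
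\begin{equation}\label{bars}
\bar\gamma(t,s)=\gamma(t,s)+o(1),\qquad \bar X^*(t)=X^*(t)+o(1).
\end{equation}

\begin{mylem}\label{expansion}
We have $P(t)-\E[P(t)|\mathcal G_t]=O(h^{3/2})$. Moreover, there are $\mathcal G_t$-measurable variables $\Gamma(t)$ such that
\[
P(t)=\Gamma(t)+\sum_{i:\,t_i\ge t}\bar\gamma(t,t_i)\,q_i+o(h^{3/2}).
\]
\end{mylem}

\begin{proof}
Let $[a,a')$ be a nonempty interval of the form $I_i\cap[t,T)$, and let $r\in[a,a')$. Put $\alpha(r)=Z(t)^{-2}\Phi(r)^2/\Phi(t)^2$. Then
\[
\ell(t,r)=Z(r)^2\alpha(r),\qquad \ell(t,r)P(r)^2=Z(r)^{-2}\alpha(r)S(r)^2 .
\]
The functions $\alpha$ and $\alpha S^2$ are Lipschitz on $[t,T]$, with constants that are $O(1)$. By the uniform continuity of $C$,
\[
Z(r)^{\pm2}=Z(a)^{\pm2}\big[1\pm2C(a)(W(r)-W(a))\big]+o(h^{1/2}).
\]
As $Q$ and $\beta$ are also uniformly continuous, the integrand in \eqref{gradP} equals
\begin{multline*}
\ell(t,a)\big(Q(r)+\beta(r)P(a)^2\big)\\
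+2C(a)\ell(t,a)\big(Q(a)-\beta(a)P(a)^2\big)\big(W(r)-W(a)\big)+o(h^{1/2}).
\end{multline*}
Let $\simeq$ denote equality on $[a,a')$ up to a random linear combination of the functions \eqref{six}. Splitting the integral in \eqref{gradP} at $a'$, we obtain
\begin{equation}\label{local}
\nabla_sP(t)\simeq\gamma(t,a)\int_s^{a'}\big(W(r)-W(a)\big)dr+o(h^{3/2}).
\end{equation}
The right side is $O(h^{3/2})$. The restrictions of the functions \eqref{six} to $[a,a')$ lie in $K_t$. So Lemma \ref{facts}(i) and Minkowski's inequality give the first assertion.

Next, $\nabla q_i$ is supported in $I_i$, where
\[
\nabla_sq_i\simeq\int_s^{t_{i+1}}b_i(r)\,dr\simeq\int_s^{t_{i+1}}\big(W(r)-W(t_i)\big)dr .
\]
Let $F=P(t)-\sum_{t_i\ge t}\bar\gamma(t,t_i)q_i$. Each $\nabla\bar\gamma(t,t_i)$ is a step function, and so lies in $\mathcal E$. By \eqref{bars} and \eqref{local}, $\nabla_sF\simeq o(h^{3/2})$ on every cell with $t_i\ge t$. On the remaining part of $[t,T)$, which has length less than $h$, we have $\nabla_sF\simeq O(h^{3/2})$. Hence $|(I-\Pi_{K_t})\nabla F|_H=o(h^{3/2})$. Lemma \ref{facts}(i) gives the second assertion with $\Gamma(t)=\E[F|\mathcal G_t]$.
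\end{proof}

For $t_i\ge t$ put $g_i(t)=\bar X^*(t)\bar\gamma(t,t_i)$, and let $\Xi(t)=\sum_{t_i\ge t}g_i(t)q_i$. The $g_i(t)$ are $\mathcal B_N$-measurable. By \eqref{weight} and \eqref{bars},
\begin{equation}\label{gm}
\beta(t)\E[g_i(t)^2]=m(t,t_i)+o(1).
\end{equation}

\begin{mylem}\label{reduction}
Uniformly over filtrations with $\cH_t\supset\mathcal G_t$ for all $t$,
\[
V(\bH)-V_*=\frac12\int_0^T\beta(t)\,\big\|\Xi(t)-\E[\Xi(t)|\cH_t]\big\|_2^2\,dt+o(h^3).
\]
\end{mylem}

\begin{proof}
Let $\widehat P(t)=\E[P(t)|\cH_t]$ and $\Delta=P-\widehat P$. By Lemma \ref{expansion}, $\Delta=O(h^{3/2})$. An admissible control and its state are adapted to $\bH$, so \eqref{square} splits as
\begin{equation}\label{split}
2\big(J(u)-V_*\big)=\E\int_0^TR\Big(u+\frac BR\widehat PX\Big)^2dt+\E\int_0^T\beta X^2\Delta^2dt .
\end{equation}
The feedback $\widehat u=-B\widehat P\widehat X/R$ has state $\widehat X=x_0Z\exp(-\int_0^\cdot\beta\widehat P\,ds)$. Since $|\widehat X|\le|x_0|Z$, it is admissible, and $J(\widehat u)-V_*=O(h^3)$.

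It suffices to consider controls with $J(u)\le J(\widehat u)$. For these, \eqref{square} shows that $v=u+BPX/R$ has norm $O(h^{3/2})$ in $L^2([0,T]\times\Omega)$. By \eqref{voc},
\[
X(t)-X^*(t)=\int_0^t\frac{Z(t)\Phi(t)}{Z(s)\Phi(s)}B(s)v(s)\,ds .
\]
As $\Phi(t)\le\Phi(s)$, H\"older's inequality gives $\|X(t)-X^*(t)\|_{3/2}=O(h^{3/2})$.

In \eqref{split} we now use $X^2\ge X^{*2}+2X^*(X-X^*)$ for general $u$, and $\widehat X^2\le X^{*2}+2|x_0|Z|\widehat X-X^*|$ for $\widehat u$. Since $\|Z\Delta^2\|_3=O(h^3)$, these two inequalities yield
\[
2\big(V(\bH)-V_*\big)=\int_0^T\beta\,\|X^*\Delta\|_2^2\,dt+O(h^{9/2}).
\]
Finally, $\bar X^*(t)$ and $\Gamma(t)$ are $\cH_t$-measurable. By \eqref{bars} and Lemma \ref{expansion},
\[
X^*(t)\Delta(t)=\bar X^*(t)\Delta(t)+o(h^{3/2})=\Xi(t)-\E[\Xi(t)|\cH_t]+o(h^{3/2}).
\]
The left side is $O(h^{3/2})$, and the lemma follows.
\end{proof}

\subsection{The lower bound}

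\begin{mypro}\label{lower}
Uniformly in $k\ge1$, we have $V_k-V_*\ge\kappa\,(k+8N)^{-3}-o(h^3)$.
\end{mypro}

\begin{proof}
Let $Y$ be a Gaussian signal with kernels $\varphi_1,\dots,\varphi_k$. Put $K_t'=K_t+\operatorname{span}(\varphi_1,\dots,\varphi_k)$, $\Pi_t=\Pi_{K'_t}$ and $\cH_t=\sigma(K_t')$. Then $V(Y)\ge V(\bH)$, and Lemma \ref{reduction} applies to $\bH$.

For $t\le t_i$ define
\[
p_{ij}(t)=|\Pi_te_{ij}|_H^2,\qquad n_i(t)=\sum_{j\ge1}p_{ij}(t).
\]
These quantities are nondecreasing in $t$, because the spaces $K'_t$ increase. The $e_{ij}$ with $t_i\ge t$ are orthonormal and orthogonal to $L^2(0,t)$, and $K_t'\ominus L^2(0,t)$ has dimension at most $k+6N$. By Bessel's inequality,
\begin{equation}\label{budget}
\sum_{i:\,t_i\ge t}n_i(t)\le k+6N .
\end{equation}

The indicators of the cells belong to $K'_t$ and are orthogonal to every $e_{ij}$. They are therefore orthogonal to every $\Pi_te_{ij}$. So the family of all $W(e_{ij})$ and $W(\Pi_te_{ij})$ is independent of $\mathcal B_N$, and we may apply Lemma \ref{facts}(ii) with the $g_i(t)$ frozen. With $\Lambda=\sum_{t_i\ge t}\sum_jg_i(t)\mu_j\,e_{ij}\otimes e_{ij}$, it gives
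\begin{align*}
\big\|\Xi(t)-\E[\Xi(t)|\cH_t]\big\|_2^2
&=\tfrac12\E\|\Lambda-\Pi_t\Lambda\Pi_t\|_{HS}^2\ \ge\ \tfrac12\E\|(I-\Pi_t)\Lambda\|_{HS}^2\\
&=\frac12\sum_{t_i\ge t}\E[g_i(t)^2]\sum_{j\ge1}\mu_j^2\big(1-p_{ij}(t)\big)\\
&\ge\frac{h^4}{6\pi^4}\sum_{t_i\ge t}\frac{\E[g_i(t)^2]}{(n_i(t)+2)^3}.
\end{align*}
The first inequality holds because $(I-\Pi_t)(\Lambda-\Pi_t\Lambda\Pi_t)=(I-\Pi_t)\Lambda$. The second uses \eqref{bathtub} with $n=\lceil n_i(t)\rceil$, and $\sum_{j>n}j^{-4}\ge\frac13(n+1)^{-3}$.

For $l\le i$, let $m^+_{li}$ be the supremum of $m$ on $(I_l\times I_i)\cap\triangle$. If $t_{l-1}<t\le t_l$, the last sum runs over $i\ge l$, and $n_i(t)\le n_i(t_l)$. Lemma \ref{reduction}, \eqref{gm} and the uniform continuity of $m$ give
\begin{equation}\label{lowsum}
V(\bH)-V_*\ge\frac{h^5}{12\pi^4}\sum_{0\le l\le i<N}\frac{m_{li}^+}{(n_i(t_l)+2)^3}-o(h^3).
\end{equation}
Here we have added the terms with $l=0$, whose total is $O(h^4)$.

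Now define
\[
\nu(t,s)=\frac{n_i(t_l)+2}{h\,(k+8N)}\qquad\text{on }(I_l\times I_i)\cap\triangle .
\]
This function is nondecreasing in $t$, and \eqref{budget} at time $t_l$ shows that $\int_t^T\nu(t,s)ds\le1$ for $t\in I_l$. Thus $\nu\in\mathcal N$. The main term in \eqref{lowsum} is therefore at least
\[
\frac1{12\pi^4(k+8N)^3}\iint_\triangle m\,\nu^{-3}\,ds\,dt\ \ge\ \frac\kappa{(k+8N)^3}.
\]
The error term does not depend on $k$ or $Y$, which proves the proposition.
\end{proof}

\subsection{The upper bound}

The constraint \eqref{budget} counts only information about noise that still lies ahead. The next lemma shows that a static signal can exploit this fully.

\begin{mylem}\label{reuse}
Consider finitely many Wiener integrals $\xi_j$ and deterministic times $0\le a_j<d_j\le T$, where $\xi_j$ is $\F_{d_j}$-measurable. Suppose that no point lies in more than $k$ of the intervals $[a_j,d_j)$. Then $V_k\le V(\bH)$, where $\cH_t=\F_t\vee\sigma(\xi_j:a_j\le t)$.
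\end{mylem}

\begin{proof}
Take the intervals in order of their left endpoints, and append each to one of $k$ lists that is empty or whose last interval has already ended. The hypothesis guarantees that such a list exists. Let $\xi^c_1,\dots,\xi^c_{r_c}$ be the variables of list $c$, in order. Let $\zeta_1,\dots,\zeta_k$ be the increments of $W$ over $k$ disjoint subintervals of $[T,T_0]$. Then
\[
Y_c^\varepsilon=\sum_{j=1}^{r_c}\varepsilon^j\xi_j^c+\varepsilon^{r_c+1}\zeta_c,\qquad c=1,\dots,k,
\]
defines a Gaussian signal of dimension $k$.

At the left endpoint $a$ of the interval of $\xi^c_j$, the variables $\xi_1^c,\dots,\xi_{j-1}^c$ are $\F_a$-measurable. Hence $\varepsilon^{-j}\big(Y_c^\varepsilon-\sum_{i<j}\varepsilon^i\xi^c_i\big)$ is $\cH_a^{Y^\varepsilon}$-measurable. It tends to $\xi^c_j$ as $\varepsilon\to0$, so Lemma \ref{stable} applies.
\end{proof}

\begin{mypro}\label{upper}
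Uniformly in $k>7N$, we have $V_k-V_*\le\kappa\,(k-7N)^{-3}+o(h^3)$.
\end{mypro}

\begin{proof}
Fix $\nu\in\mathcal N$, put $k'=k-7N$, and define
\[
n_{li}=1+\Big\lfloor k'\int_{I_i}\nu(t_l,s)\,ds\Big\rfloor,\qquad 0\le l\le i<N .
\]
These integers are nondecreasing in $l$, and $\sum_{i\ge l}n_{li}\le k'+N$.

We apply Lemma \ref{reuse} to two groups of variables. The Wiener integrals of a basis of $\mathcal E$ receive the interval $[0,T)$. Each $\xi_{ij}$ with $j\le n_{ii}$ receives $[t_l,t_{i+1})$, where $l$ is the least index with $j\le n_{li}$. No point lies in more than $6N+k'+N=k$ intervals. So the resulting filtration satisfies $V_k\le V(\bH)$, and $\cH_t\supset\mathcal G_t$.

For $t_l<t<t_{l+1}$, the variables $\xi_{ij}$ with $i>l$ and $j\le n_{li}$ are $\cH_t$-measurable. Consequently
\[
\big\|\Xi(t)-\E[\Xi(t)|\cH_t]\big\|_2^2
\le\Big\|\frac12\sum_{i>l}g_i(t)\sum_{j>n_{li}}\mu_j(\xi_{ij}^2-1)\Big\|_2^2
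\le\frac{h^4}{6\pi^4}\sum_{i>l}\frac{\E[g_i(t)^2]}{n_{li}^3}.
\]
For $1\le l<i$, let $m^-_{li}$ be the infimum of $m$ on $I_{l-1}\times I_i$. Since $n_{li}\ge1$, the times $t\in I_0$ contribute $O(h^4)$ in Lemma \ref{reduction}. Together with \eqref{gm}, that lemma gives
\[
V_k-V_*\le\frac{h^5}{12\pi^4}\sum_{1\le l<i<N}\frac{m^-_{li}}{n_{li}^3}+o(h^3),
\]
with an error term independent of $\nu$ and $k$.

By the monotonicity of $\nu$, we have $n_{li}\ge k'h^{-1}\iint_{I_{l-1}\times I_i}\nu$. Jensen's inequality then gives
\[
\frac{h^5}{n_{li}^3}\le\frac1{k'^3}\iint_{I_{l-1}\times I_i}\nu^{-3}\,ds\,dt .
\]
Hence $V_k-V_*\le(12\pi^4k'^3)^{-1}\iint_\triangle m\nu^{-3}+o(h^3)$. It remains to take the infimum over $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $0<\eta<1/7$ and take $N=\lceil\eta k\rceil$, so that $o(h^3)=o(k^{-3})$. Propositions \ref{lower} and \ref{upper} give
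\[
\frac\kappa{(1+8\eta)^3}\le\liminf_{k\to\infty}k^3(V_k-V_*)\le\limsup_{k\to\infty}k^3(V_k-V_*)\le\frac\kappa{(1-7\eta)^3}.
\]
Letting $\eta\to0$ proves the limit.

Assume (ND). By \eqref{gradP}, $\nabla_sP(s_0)\ne0$ for $s$ slightly larger than $s_0$. So the nonnegative variable $P(s_0)$ is not a.s.\ constant. As $\beta(s_0)>0$, the variable $Q(s_0)-\beta(s_0)P(s_0)^2$ is not a.s.\ zero, and hence $m(s_0,s_0)>0$. The continuity of $m$ and \eqref{sandwich} give $\kappa>0$. Since $V_k$ is nonincreasing, $V_k>V_*$ for every $k$. Therefore $\inf_kk^3(V_k-V_*)>0$.
\end{proof}

\section{Two examples}

\subsection{The constant for small noise}

Take $T=x_0=B=R=G=1$, $A=D=Q=0$, and a constant $C\ne0$. As $C\to0$,
\[
Z\to1,\qquad P(t)\to\frac1{2-t},\qquad X^*(t)\to1-\frac t2,
\]
uniformly in $t$ and in every $L^p$. Thus $C^{-4}m(t,s)\to(1-t/2)^{-2}$ uniformly on $\triangle$. This limit does not depend on $s$, so the two bounds in \eqref{sandwich} merge:
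\[
\lim_{C\to0}\frac{12\pi^4\kappa}{C^4}=\int_0^1\frac{(1-t)^4}{(1-t/2)^2}\,dt=\frac{34}3-16\log2\approx0.243 .
\]
Suppose instead that $\nu$ in \eqref{kappa} may not depend on $t$, which in our construction means that no component is reused. By H\"older's inequality, the corresponding lower limit is at least
\[
\Big(\int_0^1\Big(\frac{2s}{2-s}\Big)^{1/4}ds\Big)^4\ge\Big(\frac45\Big)^4>0.4 .
\]
So the reuse in Lemma \ref{reuse} affects the leading constant.

\subsection{One bit against all Gaussian signals}

Theorem \ref{main} fixes the coefficients and lets $k$ grow. In the opposite order, the loss can be almost total.

\begin{mythm}\label{worthless}
For every $k\ge1$ and $\varepsilon>0$, there are data satisfying \textbf{(H)} with $D\equiv0$, and a $\{0,1\}$-valued $\F_T$-measurable variable $Y$, such that $V_0>0$ and
\[
V_k\ge(1-\varepsilon)V_0,\qquad V(Y)\le\varepsilon V_0 .
\]
\end{mythm}

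\begin{proof}
Let $T=2$, $x_0=R=1$ and $G=0$. For $\lambda>0$ put
\[
B(t)=\sqrt{2(1-t)^+},\quad C(t)=\lambda\sqrt{2(t-1)^+},\quad A=\tfrac12C^2,\quad Q(t)=2e^{-\lambda^{3/2}}(t-1)^+ .
\]
The process $w(v)=\int_1^{1+\sqrt v}\sqrt{2(s-1)}\,dW(s)$, $0\le v\le1$, is a Brownian motion independent of $\F_1$. By \eqref{voc},
\[
2J(u)=\E\Big[\int_0^2u^2dt+\Theta X(1)^2\Big],\qquad X(1)=1+\int_0^1Bu\,dt,
\]
where $\Theta=e^{-\lambda^{3/2}}\int_0^1e^{2\lambda w(v)}dv$.

The control $u=-B$ gives $X(1)=0$, so $V_0\le\frac12$. With $Y=\mathbf 1_{\{\Theta>1\}}$ and $u=-BY$, we get $2V(Y)\le\E[\Theta\wedge1]$. This tends to $0$ as $\lambda\to\infty$.

Now let $Y'$ be any Gaussian signal of dimension $k$, and let $\widehat\Theta=\E[\Theta|\cH_1^{Y'}]$. The Cauchy--Schwarz inequality gives $\int_0^1u^2dt\ge(X(1)-1)^2$, and $X(1)$ is $\cH_1^{Y'}$-measurable. Minimizing over its value, we find
\begin{equation}\label{theta}
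2V(Y')\ge\E\big[\widehat\Theta/(1+\widehat\Theta)\big].
\end{equation}

Given $\cH_1^{Y'}$, the variable $w(v)$ is normal, with mean $\widehat w(v)$ and deterministic variance $\sigma^2(v)$. Let $\zeta_j$ be the normalized Karhunen--Lo\`eve coefficients of $w$, and put $p_j=\|\E[\zeta_j|\cH_1^{Y'}]\|_2^2$. The $\zeta_j$ are independent of $\F_1$, so Bessel's inequality gives $\sum_jp_j\le k$, as in \eqref{budget}. By \eqref{bathtub},
\[
\int_0^1\sigma^2(v)\,dv=\sum_{j\ge1}\frac{1-p_j}{\pi^2(j-\frac12)^2}\ge\frac1{\pi^2(k+1)} .
\]
Since $\widehat\Theta=e^{-\lambda^{3/2}}\int_0^1e^{2\lambda\widehat w+2\lambda^2\sigma^2}dv$, Jensen's inequality yields
\[
\log\widehat\Theta\ge\frac{2\lambda^2}{\pi^2(k+1)}-\lambda^{3/2}+2\lambda\int_0^1\widehat w(v)\,dv .
\]
The last integral has second moment at most $1/3$. Thus $\widehat\Theta\to\infty$ in probability as $\lambda\to\infty$, uniformly in $Y'$. By \eqref{theta} and $V_k\le V_0\le\frac12$, both $V_k$ and $V_0$ tend to $\frac12$. Any sufficiently large $\lambda$ proves the theorem.
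\end{proof}

\section{Concluding remarks}

In the scalar LQ problem with uncontrolled diffusion, nothing is lost by requiring inside information to be static and one-dimensional. The loss comes from requiring it to be linear in the noise. Under (ND), this loss is asymptotic to $\kappa k^{-3}$ for signals of dimension $k$. For fixed $k$ and unfavorable coefficients, it can be nearly the whole uninformed cost.

Our results concern one state variable, one Brownian motion and kernels fixed in advance. We have not treated vector-valued systems or kernels chosen in response to earlier answers, and we have not determined $V_1$ in general.

\section*{Appendix}
\setcounter{equation}{0}
\setcounter{mypro}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\themypro}{A.\arabic{mypro}}

We now allow the control to enter the diffusion. The degeneracy observed in \cite{DFG} for the clairvoyant controller then appears already in the infimum over scalar Gaussian signals.

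\begin{mypro}
Let \textbf{(H)} hold with $D\not\equiv0$, and let $\tau=\inf\{t:D(t)\ne0\}$ and $k\ge1$. If $\tau=0$, then $V_k=0$. If $\tau>0$, then $V_k$ equals the value of Problem (G$_k$) with horizon $\tau$ and terminal weight $0$, to which Theorem \ref{main} applies.
\end{mypro}

\begin{proof}
A Gaussian signal for horizon $T$ is also one for horizon $\tau$, and the cost incurred after $\tau$ is nonnegative. This gives the inequality ``$\ge$''.

Conversely, let $Y=\int\varphi\,dW$ be a Gaussian signal for horizon $\tau$, and let $u$ be admissible on $[0,\tau]$. Fix $T_1\in(T,T_0)$ and put
\[
Y^\lambda=\int_0^\tau\varphi\,dW+\Sigma(\tau)^{1/2}(\zeta_1,\dots,\zeta_k)^\top .
\]
Here $\zeta_1$ is $\int_\tau^{T_1}e^{-\lambda s}dW(s)$ normalized to variance one, and $\zeta_2,\dots,\zeta_k$ are normalized increments over disjoint subintervals of $[T_1,T_0]$. Then $Y^\lambda$ is a Gaussian signal for horizon $T$, and $(W|_{[0,\tau]},Y^\lambda)$ has the law of $(W|_{[0,\tau]},Y)$.

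Up to a null set, $u$ is a nonanticipating functional of the latter pair. Apply the same functional to the former pair. By \eqref{voc}, the running cost on $[0,\tau]$ and the law of $X(\tau)$ are unchanged, and $X(\tau)$ has moments of all orders.

For $\tau<t\le T$, the drift \eqref{drift} of $Y^\lambda$ is
\[
\rho^\lambda(t)=\frac{2\lambda}{1-e^{-2\lambda(T_1-t)}}\int_t^{T_1}e^{-\lambda(s-t)}dW(s).
\]
By the stochastic Fubini theorem, $\int_a^bD\rho^\lambda dt\to2\int_a^bD\,dW$ in $L^2$ as $\lambda\to\infty$, whenever $\tau\le a<b\le T$. For $t>\tau$, the martingale $\int D\,dW$ has positive quadratic variation on $[\tau,t]$, and hence infinite variation there. Summing over fine partitions, we conclude that $\int_\tau^t|D\rho^\lambda|\,ds\to\infty$ in probability.

On $(\tau,T]$ use the feedback $u=\theta X$, where $\theta=-\operatorname{sgn}(D\rho^\lambda)$. Then
\begin{multline*}
X(t)=X(\tau)\exp\Big\{\int_\tau^t\big[A+B\theta-\tfrac12(C+D\theta)^2\big]ds+\int_\tau^tC\,dW\\
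+\int_\tau^tD\theta\,d\widetilde W-\int_\tau^t|D\rho^\lambda|\,ds\Big\}.
\end{multline*}
The two stochastic integrals have exponential moments of all orders, bounded uniformly in $t$ and $\lambda$. So the control is admissible, $X(t)$ is bounded in every $L^p$ uniformly in $t$ and $\lambda$, and $X(t)\to0$ in probability for each $t>\tau$. Since $\tau<T$, the cost incurred after $\tau$, including the terminal cost, tends to zero.
\end{proof}

\end{document}
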